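# Isotonic Distributional Regression for Multivariate Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotonic distributional regression (IDR) estimates the conditional law of a real-valued response under order restrictions, without tuning parameters. It has been an open question which notions of stochastic dominance allow efficient estimation for vector-valued responses. We study the minimizer of the mean energy score under an integral stochastic order, for bounded responses in $\mathbb R^k$ and without smoothness assumptions, and we bound its risk by two exponents attached to the order. For a totally ordered covariate, it attains the univariate minimax rate $n^{-2/3}$ in every dimension under the usual stochastic order and under the supermodular order. It loses at most a factor $\log n$ under an order that lets location, spread and dependence grow together. Orders defined through distribution functions behave differently. Under the concordance order the minimax rate is $n^{-(k+1)/(2k)}$ for $k\ge4$, and the minimizer attains it. Under the orthant orders every estimator loses a power of $n$ once $k\ge3$. Finally, the simultaneous optimality of IDR for all threshold events has no multivariate counterpart: for $k\ge2$, the best rate that one estimator can guarantee for every upper set is $n^{-1/2}$.

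## 1 Introduction

Probabilistic forecasts are often required for vectors, such as several weather variables, sites or lead times. The dependence between the components then matters along with the margins (Schefzik et al., 2013), and distributional regression has to estimate a joint conditional law.

For a real-valued response, Henzi, Ziegel and Gneiting (2021) introduced isotonic distributional regression (IDR), building on El Barmi and Mukerjee (2005) and Mösching and Dümbgen (2020). IDR minimizes the continuous ranked probability score (CRPS) among conditional laws that increase stochastically in a partially ordered covariate. It needs no tuning, and it is optimal for a large class of scoring rules at once. Those authors point out that the usual stochastic order cannot express changes in spread alone. They end by asking which notions of multivariate dominance permit efficient estimation.

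To our knowledge, existing rates concern real-valued responses or rely on smoothness. Madrid Padilla et al. (2025) obtain the CRPS rate $n^{-2/3}$ under the usual order on the line. Henzi (2023) treats the increasing convex order on the line by an indirect estimator, with a uniform rate near $n^{-1/6}$ under Lipschitz conditions, and notes that constrained least squares appears intractable to analyse. For vector responses, Sampson and Whitaker (1989) estimate stochastically ordered laws from one or two samples, and Bao et al. (2026) fit cyclically monotone regression functions. Kunkel et al. (2026) derive minimax rates for the energy score when the conditional law is smooth in the covariate.

We analyse the direct extension of IDR, which minimizes the mean energy score subject to a multivariate order. Table 1 summarizes the outcome. The univariate rate survives in every dimension, up to a logarithm, under orders defined by increasing, convex or supermodular test functions. It fails from dimension three onwards under the most literal extension of the IDR constraint, namely pointwise ordering of the joint distribution functions.

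**Table 1.** Minimax excess energy score for a totally ordered covariate and responses in $[0,1]^k$, $k\ge2$. An asterisk marks a rate determined up to a factor $\log n$. Multivariate IDR attains all the upper bounds.

| Order | Dimension | Rate |
|---|---|---|
| Usual stochastic | all $k$ | $n^{-2/3}$ |
| Supermodular | all $k$ | $n^{-2/3}$ |
| Increasing convex supermodular | all $k$ | $n^{-2/3}$ (*) |
| Concordance | $k=2$ | $n^{-2/3}$ |
| | $k=3$ | $n^{-2/3}$ (*) |
| | $k\ge4$ | $n^{-(k+1)/(2k)}$ |
| Upper or lower orthant | $k=2$ | $n^{-2/3}$ (*) |
| | $k\ge3$ | at least $n^{-k/(2k-1)}$ |

The min–max formula behind the univariate theory is not available here. Instead, we decompose the energy score into local masses at all scales and control the total variation of these masses *and of their squares*. The second bound is the key step. It localizes the classical monotonicity of Kendall's tau in the concordance order (Joe, 1990) and of the Gini mean difference in the convex order. We combine it with offset localization (Liang et al., 2015) and a blocking argument in the spirit of total variation denoising (Mammen and van de Geer, 1997).

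Section 2 introduces the estimator and gives the general results. Section 3 treats the individual orders, and Section 4 discusses what remains open. Proofs are in the appendices.

## 2 Multivariate isotonic distributional regression

### 2.1 Preliminaries

Let $\mathcal P$ be the set of Borel probability measures on $K=[0,1]^k$. We write $Pf=\int f\,dP$, denote the point mass at $y$ by $\delta_y$, and compare vectors componentwise. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $k$ and on the stochastic order.

For independent $Y,Y'\sim P$ and $Z,Z'\sim Q$, the *energy score* (Gneiting and Raftery, 2007) is
$$\mathrm{ES}(P,y)=\mathbb E|Y-y|-\tfrac12\mathbb E|Y-Y'|.$$
It equals the CRPS when $k=1$. The excess expected score of $P$ under $Q$ is
$$D(P,Q)=\mathbb E|Y-Z|-\tfrac12\mathbb E|Y-Y'|-\tfrac12\mathbb E|Z-Z'|=c\int\frac{|\mathbb Ee^{iu\cdot Y}-\mathbb Ee^{iu\cdot Z}|^2}{|u|^{k+1}}\,du;\tag{1}$$
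see Székely and Rizzo (2013). Thus $D(P,Q)=\langle P-Q,P-Q\rangle$ for an inner product on signed measures of total mass zero, and $\mathrm{ES}(P,y)=D(P,\delta_y)$. By (1), upper bounds on $D$ carry over to all kernel scores with spectral density at most $C|u|^{-k-1}$, including those of the Gaussian and Laplace kernels.

A class $\mathcal F$ of continuous functions on $K$ generates the *integral stochastic order*
$$P\le_{\mathcal F}Q\iff Pf\le Qf\ \text{ for all }f\in\mathcal F.$$
We call a continuous function $f$ *monotone* for the order if $P\le_{\mathcal F}Q$ implies $Pf\le Qf$. For background see Müller and Stoyan (2002).

### 2.2 Existence, uniqueness and universality

Let $x_1,\dots,x_n$ lie in a partially ordered set. A tuple $\mathbf Q\in\mathcal P^n$ is *isotonic* if $x_i\preceq x_j$ implies $Q_i\le_{\mathcal F}Q_j$.

**Theorem 2.1** (existence and uniqueness). *For all $y_1,\dots,y_n\in K$ there is a unique isotonic minimizer $\hat{\mathbf P}$ of $\sum_i\mathrm{ES}(Q_i,y_i)$. For every isotonic $\mathbf Q$ it satisfies*
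$$\sum_i\langle\delta_{y_i}-\hat P_i,\;Q_i-\hat P_i\rangle\le0.\tag{2}$$

We call $\hat{\mathbf P}$ the *multivariate IDR*. For $k=1$ and the usual stochastic order, which is generated by the increasing functions, it is the IDR of Henzi et al. (2021). From now on the responses $Y_i\sim P_i$ are independent and $\mathbf P$ is isotonic.

For $k=1$, IDR agrees with binary isotonic regression for every upper set $U$. Under a total order it therefore estimates the sequence $P_i(U)$ with mean squared error $O(n^{-2/3})$, whatever $U$ is. In any dimension, this rate is attainable for one upper set fixed in advance. However, no single estimator $\tilde{\mathbf P}$ with values in $\mathcal P^n$ serves all upper sets.

**Theorem 2.2** (failure of universality). *Let $k\ge2$, $n\ge16$ and $x_1\prec\dots\prec x_n$, and use the usual stochastic order. Then*
$$c\,n^{-1/2}\le\inf_{\tilde{\mathbf P}}\ \sup_{\mathbf P}\ \sup_U\ \mathbb E\,\frac1n\sum_{i=1}^n\big(\tilde P_i(U)-P_i(U)\big)^2\le C\,n^{-1/2},$$
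*where $U$ ranges over the Borel upper sets of $K$ and the constants are absolute.*

The supremum over $U$ is outside the expectation, so the loss in rate is not a multiple testing effect. The proof forces every estimator to act as a linear smoother, and linear smoothers are known to be suboptimal under bounded variation (Donoho and Johnstone, 1998). In the multivariate case, the choice of the score thus matters even for the rate.

### 2.3 Computational aspects

**Proposition 2.3.** *Consider the usual, supermodular, concordance or orthant order of Section 3. Restricted to laws on the grid $\{0,1/n,\dots,1\}^k$, the minimization in Theorem 2.1 is a convex quadratic program of size polynomial in $n$ for fixed $k$. Its solution $\mathbf P^\circ$ satisfies $n^{-1}\sum_iD(P_i^\circ,\hat P_i)\le2\sqrt k/n$.*

This error is negligible relative to all the rates below.

### 2.4 Consistency and rates of convergence

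We measure accuracy by
$$\mathcal R(\tilde{\mathbf P},\mathbf P)=\mathbb E\,\frac1n\sum_{i=1}^nD(\tilde P_i,P_i).$$
The difficulty of an order depends on how large a function must be added to an oscillating function to make it monotone. Call $f\in C^\infty(\mathbb R^k)$ *$h$-smooth* if its partial derivatives of order $j$ are bounded by $h^{-j}$ on $K$, for $1\le j\le k+1$.

**Definition 2.1** (type). An order has *type* $(\alpha,\beta)$, with $\alpha,\beta\ge0$, if for each $h\in(0,1]$ there are continuous functions $\Lambda_h,L_h$ on $K$ and an even continuous function $\Gamma_h$ on $[-2,2]^k$ such that
$$|\Lambda_h|\le Ch^{-\alpha},\qquad|L_h|\le Ch^{-\beta},\qquad|\Gamma_h|\le Ch^{-\beta},$$
and the following conditions hold.

(i) $\Lambda_h+f$ is monotone for every $h$-smooth $f$.

(ii) $\Gamma_h(\cdot-z)+L_h+f$ is monotone for every $z\in[-1,2]^k$ and every $h$-smooth $f$ that vanishes outside the ball of radius $h$ about $z$.

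If one order implies another, it inherits the type of the latter.

**Theorem 2.4** (risk bound). *Suppose that the order has type $(\alpha,\beta)$, and let $w$ be the size of a largest antichain in $\{x_1,\dots,x_n\}$. Then $\mathcal R(\hat{\mathbf P},\mathbf P)\le C\varepsilon(n/w)$ for every isotonic $\mathbf P$, where*
$$\varepsilon(t)=\int_0^1\min\Big\{t^{-2/3}h^{-(\alpha+\beta)/3},\ t^{-1/2}h^{-\beta/2},\ 1\Big\}\,dh.$$
*For $t\ge1$,*
$$\varepsilon(t)\le C\begin{cases}t^{-2/3},&\alpha+\beta<3,\\ t^{-2/3}\log(et),&\alpha+\beta=3,\\ t^{-(1+\alpha-\beta)/(2\alpha-\beta)},&\alpha+\beta>3,\ \beta<2.\end{cases}\tag{3}$$

The laws may be discrete, continuous or singular, and they may jump as the covariate varies. Since $\varepsilon(t)\to0$, multivariate IDR is consistent in this loss under an order of any type, as soon as $w=o(n)$.

### 2.5 Prediction

For a real covariate, let $\hat P_x$ be the fitted law if $x$ is a training value. Otherwise, let it be any mixture of the fits at the two neighbouring training values, or the nearest fit if $x$ lies outside their range.

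**Proposition 2.5.** *Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, with $X$ real and conditional laws $P_x$ increasing in an order of type $(\alpha,\beta)$, where $\beta\le1$. Then $\mathbb E\,D(\hat P_X,P_X)\le C\varepsilon(n)$ for $X$ independent of the training data.*

Hence every upper bound in Table 1 also holds out of sample.

## 3 Stochastic orders

Write $\mathcal M_n=\inf_{\tilde{\mathbf P}}\sup_{\mathbf P}\mathcal R(\tilde{\mathbf P},\mathbf P)$ for the minimax risk when $x_1\prec\dots\prec x_n$. Statements about $\mathcal M_n$ hold for all sufficiently large $n$, and every upper bound on it is attained by multivariate IDR. On $w$ incomparable chains of equal length, the same upper and lower bounds hold with $n/w$ in place of $n$.

### 3.1 Usual stochastic order

For this order we can also track the dependence on the dimension.

**Theorem 3.1.** *The usual stochastic order has type $(1,1)$, and $\mathcal M_n\asymp n^{-2/3}$. Furthermore:*

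*i) For every design, $\mathcal R(\hat{\mathbf P},\mathbf P)\le Ck(w/n)^{2/3}$ with an absolute constant $C$.*

*ii) For the design $\{1,\dots,m\}^d$ with the componentwise order, $m,d\ge2$ and $n=m^d$,*
$$\mathcal R(\hat{\mathbf P},\mathbf P)\le C_d\,k\,n^{-1/d}(\log n)^{3/2},$$
*and every estimator has maximal risk at least $c_dn^{-1/d}$.*

The exponent in ii) is that of isotonic regression for a single real-valued mean (Han et al., 2019).

### 3.2 Orders of dependence and spread

The *supermodular order* is generated by the functions with $f(y\vee y')+f(y\wedge y')\ge f(y)+f(y')$. It fixes the margins and lets dependence grow. The *increasing convex supermodular order* is generated by the functions that have all three properties. It is implied by each of the usual, convex, increasing convex, supermodular and increasing directionally convex orders. It therefore lets location, spread and dependence grow in any combination.

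**Theorem 3.2.** *Let $k\ge2$.*

*i) The supermodular order has type $(2,0)$, and $\mathcal M_n\asymp n^{-2/3}$.*

*ii) The increasing convex supermodular order has type $(2,1)$, and*
$$cn^{-2/3}\le\mathcal M_n\le Cn^{-2/3}\log n.$$
*The upper bound also holds for every integral stochastic order that implies this one.*

### 3.3 Concordance and orthant orders

The *upper orthant order* requires $P\{y\ge t\}\le Q\{y\ge t\}$ for all $t$. It is generated by products of nonnegative increasing functions of the individual coordinates. The lower orthant order, under which the distribution function decreases, reduces to it by reflecting the response and reversing the covariate order.

The *concordance order* (Joe, 1990) requires that both upper and lower orthant probabilities increase. Its generator also contains the products of nonnegative decreasing functions.

**Theorem 3.3.** *Let $k\ge2$.*

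*i) The concordance order has type $(k,0)$. We have $\mathcal M_n\asymp n^{-2/3}$ for $k=2$, and $cn^{-2/3}\le\mathcal M_n\le Cn^{-2/3}\log n$ for $k=3$. For $k\ge4$,*
$$\mathcal M_n\asymp n^{-(k+1)/(2k)}.$$

*ii) For $k=2$ the upper orthant order has type $(2,1)$, and $cn^{-2/3}\le\mathcal M_n\le Cn^{-2/3}\log n$. For $k\ge3$,*
$$cn^{-k/(2k-1)}\le\mathcal M_n\le Cn^{-1/k}.$$

Thus, up to a logarithm, the univariate rate holds under the concordance order if and only if $k\le3$, and under the orthant orders if and only if $k\le2$.

## 4 Discussion

In terms of statistical efficiency, the question of Henzi et al. (2021) has a clear answer for the standard orders. Those based on increasing, convex or supermodular functions are suitable in every dimension, and direct score minimization is optimal or within a logarithm of optimal. Those based on orthant probabilities are suitable only in low dimensions. The supermodular and concordance orders, which coincide for $k=2$, have different minimax exponents for $k\ge4$.

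We have not determined the logarithmic factors in the starred cases of Table 1, nor the exact orthant rate for $k\ge3$. We expect the lower bound in Theorem 3.3 ii) to be sharp. Our results assume bounded responses and a correctly specified order. Outside Theorem 3.1, the constants may grow rapidly with $k$.

The main practical obstacle is computation. The program in Proposition 2.3 grows exponentially with $k$, and we have not given one for the orders that involve convexity. Algorithms polynomial in both $n$ and $k$ are needed before the method can serve as a benchmark in high dimensions.

## Appendix A: Proofs for Sections 2.2 and 2.3

*Proof of Theorem 2.1.* The isotonic tuples form a nonempty, convex and weakly compact set. The objective $\sum_iD(Q_i,\delta_{y_i})$ is weakly continuous, and it is strictly convex by (1). Inequality (2) is the first-order condition. ∎

*Proof of Theorem 2.2.* Let $L=\lfloor\sqrt n\rfloor$. For the upper bound, split the indices into consecutive groups of between $L$ and $2L$ elements and use the empirical law of each group. The variance is at most $1/(4L)$. The squared bias is at most the increase of $P_i(U)$ over the group, and so it averages to at most $2L/n$.

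*A prior.* Choose $N\ge128L$ disjoint cubes in $K$ such that points of different cubes are incomparable. This is possible because $k\ge2$. Draw $c_1,\dots,c_N$ independently and uniformly from the concentric cubes of half the side length. Independently, let $s=\eta(2n+2)^{-l}$, with $l$ uniform on $\{1,\dots,J\}$. Put
$$R_b=c_b+[0,(n+1)s]^k,\qquad P_i=\frac1N\sum_{b=1}^N\delta_{c_b+is\mathbf 1}.$$
For small $\eta$ the boxes $R_b$ lie in the original cubes, and $\mathbf P$ is isotonic. Write $Y_j=c_{b_j}+js\mathbf 1$, with independent uniform labels $b_j$.

Fix an estimator and an index $i$ with $L\le i\le n-L$. Let $\pi_j$ be the mass that $\tilde P_i$ gives to the open sup-norm ball of radius $s/2$ about $Y_j$. This ball lies in $R_{b_j}$. Let $\zeta$ be the mass of $\tilde P_i$ in the rest of $\bigcup_bR_b$.

Condition on distinct labels $b_j$. The remaining centres are independent of the data, so the expected mass of their boxes tends to zero as $\eta\to0$. The rest of $\zeta$ lies in the shells
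$$\{y:s/2\le\|y-Y_j\|_\infty\le ns\},\qquad j=1,\dots,n.$$
For fixed $j$ and fixed data, these shells are disjoint for different $l$. As $\eta\to0$, the law of the data converges in total variation to a law that does not depend on $l$. The conditional expectation of $\zeta$ is therefore at most $n/J+o(1)$. Taking $N,J$ large and then $\eta$ small, we ensure that with probability at least $1/2$ the labels are distinct and $\zeta\le1/4$. We work on this event.

*Two random upper sets.* Let $U_0$ consist of the points outside all boxes that lie above a point of some box. The boxes are mutually incomparable order intervals. Hence adding to $U_0$ a relative upper set of each box gives an upper set of $K$.

First, add each whole box independently with probability $1/2$. Over this choice, the error $\tilde P_i(U)-P_i(U)$ has variance
$$\frac14\sum_b\Big(\tilde P_i(R_b)-\frac1N\Big)^2\ge\frac14\sum_j\pi_j^2-\frac1{2N}.$$
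This is at least $1/(256L)$ if $\sum_j\pi_j^2\ge1/(32L)$.

Second, for $t$ uniform on $\{1,\dots,n\}$, form $U_t$ by adding to $U_0$ the sets $\{y\in R_b:y_1\ge c_{b,1}+(t-\frac12)s\}$. The error is $e_t=\tilde P_i(U_t)-\mathbf 1\{i\ge t\}$. If $\sum_j\pi_j^2<1/(32L)$, then for $1\le u\le L$ the Cauchy–Schwarz inequality gives
$$e_{i+u}-e_{i-u+1}\ge1-\sum_{|j-i|<u}\pi_j-\zeta\ge\frac12.$$
The mean of $e_t^2$ over $t$ is then at least $L/(8n)$.

Choose between the two constructions with a fair coin. Given the parameters of the prior, the resulting set is independent of the data. Its expected squared error is at least $cn^{-1/2}$ for each of at least $n/2$ indices $i$. The supremum over $(\mathbf P,U)$ is at least the average over the prior. ∎

*Proof of Proposition 2.3.* Round each coordinate independently and without bias to a neighbouring grid value. The expectation of $f$ after rounding is that of its multilinear interpolant. Interpolation preserves increasing functions, supermodular functions and the products in Section 3.3. Rounding therefore preserves the orders, and for laws on the grid it suffices to test grid functions.

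For the orthant and concordance orders, this gives linear inequalities at the grid points. Increasing and supermodular grid functions are characterized by nonnegative first differences and mixed second differences, respectively. By Farkas' lemma, the corresponding order states that $Q-P$ is a nonnegative combination of these difference functionals. The program thus has polynomial size.

Rounding changes each score by at most $2\sqrt k/n$. By (2) and the optimality of $\mathbf P^\circ$ on the grid,
$$\sum_iD(P_i^\circ,\hat P_i)\le\sum_i\big(\mathrm{ES}(P_i^\circ,y_i)-\mathrm{ES}(\hat P_i,y_i)\big)\le2\sqrt k.\qquad∎$$

## Appendix B: Proofs for Sections 2.4 and 2.5

For $a\in\mathbb R^n$, put $a_{n+1}=0$ and $\|a\|_V=\sum_{i=1}^n|a_{i+1}-a_i|$.

**Lemma B.1.** *Let $\xi_1,\dots,\xi_n$ be independent and centred, with $|\xi_i|\le1$ and variances $\sigma_i^2\le\bar\sigma^2$. For $\lambda\ge1$ there is a random variable $W\ge0$ with $\mathbb EW\le72\,\bar\sigma^2\lambda^{-2}\sum_i\sigma_i^2$ such that*
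$$\sum_i\big(\xi_ia_i-\tfrac14a_i^2\big)\le W+12\lambda\|a\|_V\qquad\text{for all }a\in\mathbb R^n.$$

*Proof.* Let $t_0=0$, and let $t_{j+1}$ be the first $i>t_j$ with $|\sum_{t_j<l\le i}\xi_l|\ge\lambda$, or $\infty$ if there is none. Within each stretch, the partial sums are at most $2\lambda$ in absolute value. The sum of the squared stretch totals up to time $i$, including the unfinished one, minus $\sum_{l\le i}\sigma_l^2$, is a martingale. So the number $N$ of completed stretches satisfies $\lambda^2\,\mathbb EN\le\sum_i\sigma_i^2$.

On each completed block $(t_{3j},t_{3j+3}]$, let $b_i$ be the mean of $\xi$ over the block. Put $b_i=0$ on the remaining indices. All partial sums of $\xi-b$ are bounded by $12\lambda$, so summation by parts gives $\sum_i(\xi_i-b_i)a_i\le12\lambda\|a\|_V$. Moreover,
$$\sum_i\big(b_ia_i-\tfrac14a_i^2\big)\le W:=\sum_ib_i^2\le36\lambda^2\sum_{j:\,t_{3j+1}<\infty}\frac1{\ell_j},$$
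where $\ell_j=t_{3j+3}-t_{3j+1}$ and $1/\infty=0$.

Condition on the past at $t_{3j+1}<\infty$. Two successive applications of Kolmogorov's inequality bound the probability of $\ell_j\le u$ by $(\bar\sigma^2u/\lambda^2)^2$. The conditional mean of $1/\ell_j$ is thus at most
$$\int_0^\infty\min\{1,(\bar\sigma^2u/\lambda^2)^2\}\,\frac{du}{u^2}=\frac{2\bar\sigma^2}{\lambda^2}.$$
Hence $\mathbb EW\le72\,\bar\sigma^2\,\mathbb EN$. ∎

The next lemma shows why the variation of the squares matters. Small masses are observed with little noise, so they can be allowed more variation than large ones.

**Lemma B.2.** *Let $f_z:K\to[0,1]$ be a jointly measurable family, and let $\nu$ be a finite measure with $\int f_z(y)\,\nu(dz)\le1$ for all $y$. For $\mathbf Q\in\mathcal P^n$ put $q_i(z)=Q_if_z$. For $v_1,v_2>0$, let $\mathcal Q$ be the set of tuples with*
$$\int\|q\|_V\,d\nu\le v_1,\qquad\int\|q^2\|_V\,d\nu\le v_2.$$
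*Suppose that $\mathbf P\in\mathcal Q$, and write $p_i=P_if_z$, $\xi_i=f_z(Y_i)-p_i$ and $a_i=q_i-p_i$. Then*
$$\sup_{\mathbf Q\in\mathcal Q}\int\sum_i\big(\xi_ia_i-\tfrac12a_i^2\big)\,d\nu$$
*is bounded by a random variable with mean at most $C\min\{(nv_1v_2)^{1/3},(nv_2)^{1/2},n\}$, where $C$ is absolute.*

*Proof.* We have $\xi_i\ge-p_i$, $\mathbb E\xi_i^2\le p_i$, $\mathbb E|\xi_i|\le2p_i$ and $\int\sum_ip_i\,d\nu\le n$. The third bound follows from $\xi a-a^2/2\le\xi^2/2$.

Fix $B>0$ and $\tau_0\ge1/B$. Put $\tau_{-1}=0$ and $\tau_s=2^s\tau_0$ for $s\ge0$. Let $[u]_s$ be the point of $[\tau_{s-1},\tau_s]$ nearest to $u$, and define
$$a_{s,i}=[q_i]_s-[p_i]_s.$$
For fixed $i$ these numbers have a common sign and sum to $a_i$, so $\sum_sa_{s,i}^2\le a_i^2$. For $s\ge1$ we have $\tau_s|[u]_s-[u']_s|\le|[u]_s^2-[u']_s^2|$. Therefore
$$\|a_0\|_V\le\|q\|_V+\|p\|_V,\qquad\sum_{s\ge1}\tau_s\|a_s\|_V\le\|q^2\|_V+\|p^2\|_V,\tag{4}$$
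where $a_s$ here denotes the vector $(a_{s,i})_i$.

For fixed $i$, consider the layers $s$ with $16\tau_s<p_i$. The sum of their $a_{s,i}$ lies in $[-p_i/16,0]$. It vanishes unless $q_i<p_i/16$, in which case $|a_i|\ge p_i/2$. As $\xi_i\ge-p_i$, these layers contribute at most $a_i^2/4$ to $\xi_ia_i$. With $\xi_{s,i}=\xi_i\mathbf 1\{p_i\le16\tau_s\}$, we obtain
$$\sum_i\big(\xi_ia_i-\tfrac12a_i^2\big)\le\sum_{s\ge0}\sum_i\big(\xi_{s,i}a_{s,i}-\tfrac14a_{s,i}^2\big).$$

Apply Lemma B.1 to layer $s$, with $\lambda=B\tau_s\ge1$ and $\bar\sigma^2=16\tau_s$. The resulting $W_s$ does not depend on $\mathbf Q$, and $\mathbb EW_s\le C\sum_ip_i/(B^2\tau_s)$. Summing over $s$, integrating and using (4) gives a dominating variable with mean at most
$$C\Big(\frac n{B^2\tau_0}+B\tau_0v_1+Bv_2\Big).\tag{5}$$

Alternatively, take $\tau_0=1/B$ and bound layer $0$ by $\tau_0\sum_i|\xi_i|$. This gives $C(n/B+Bv_2)$, and $B=(n/v_2)^{1/2}$ yields the second bound.

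The first bound is smaller than the second only if $nv_2\ge v_1^2$. In that case $\tau_0=v_2/v_1$ and $B=(nv_1/v_2^2)^{1/3}$ satisfy $B\tau_0\ge1$, and (5) yields the first bound. ∎

*Proof of Theorem 2.4.*

*Step 1: decomposition into scales.* Fix a nonzero smooth radial function $\varphi:\mathbb R^k\to[0,1]$, supported in the unit ball, with $\int\varphi\le1$ and derivatives up to order $k+1$ bounded by one. Let $\varphi_{h,z}(y)=\varphi((y-z)/h)$, and let $\nu_h(dz)=h^{-k}dz$ on the $h$-neighbourhood of $K$. For $y,y'\in K$, the integral
$$\int_0^\infty\!\!\int\big(\varphi_{h,z}(y)-\varphi_{h,z}(y')\big)^2\,\nu_h(dz)\,dh$$
is finite, depends only on $|y-y'|$ and is homogeneous of degree one. It is therefore a positive multiple of $|y-y'|$, and (1) gives
$$D(P,Q)=c\int_0^\infty\!\!\int(P\varphi_{h,z}-Q\varphi_{h,z})^2\,\nu_h(dz)\,dh.\tag{6}$$

*Step 2: variation at scales $h\le1$.* Let $P\le_{\mathcal F}Q$, $p(z)=P\varphi_{h,z}$ and $q(z)=Q\varphi_{h,z}$. A constant multiple of $\int\operatorname{sign}(q(z)-p(z))\,\varphi_{h,z}\,\nu_h(dz)$ is $h$-smooth. Condition (i) thus gives
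$$\int|q-p|\,d\nu_h\le C\,(Q-P)\Lambda_h.\tag{7}$$
Condition (ii), applied to $\pm\varphi_{h,z}$, gives
$$|q(z)-p(z)|\le(Q-P)\big(\Gamma_h(\cdot-z)+L_h\big).$$
Multiply by $q(z)+p(z)$ and integrate. With $H(y)=\int\Gamma_h(y+hu)\varphi(u)\,du$, the right-hand side becomes
$$\iint H(y-y')\,(Q-P)(dy)\,(Q+P)(dy')+2\Big(\int\varphi\Big)(Q-P)L_h.$$
Since $H$ is even, the cross terms cancel. Hence
$$\int|q^2-p^2|\,d\nu_h\le\Psi_h(Q)-\Psi_h(P),\tag{8}$$
where $\Psi_h(P)=\iint H(y-y')\,P(dy)P(dy')+2(\int\varphi)\,PL_h$ is bounded by $Ch^{-\beta}$.

Both (7) and (8) telescope. Every increasing sequence of laws therefore satisfies the conditions of Lemma B.2 for the family $\varphi_{h,z}$, with $v_1=Ch^{-\alpha}$ and $v_2=Ch^{-\beta}$.

*Step 3: scales $h>1$.* The functions $f=\frac12+\frac h{2k}(\varphi_{h,z}-\varphi_{h,z}(0))$ are $1$-smooth and map $K$ into $[0,1]$. The mass of $\nu_h$ is at most $3^k$, and $\int_1^\infty h^{-2}dh<\infty$. So this part of (6) is a constant times the mean of $(Pf-Qf)^2$ under a probability measure on such functions. By (i), $|(Q-P)f|\le(Q-P)\Lambda_1$ whenever $P\le_{\mathcal F}Q$. Lemma B.2 applies to this family with $v_1=v_2=C$.

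*Step 4: conclusion.* Taking $\mathbf Q=\mathbf P$ in (2) gives
$$\sum_iD(\hat P_i,P_i)\le\sum_i\langle\delta_{Y_i}-P_i,\hat P_i-P_i\rangle,\tag{9}$$
and hence
$$\sum_iD(\hat P_i,P_i)\le2\sum_i\Big(\langle\delta_{Y_i}-P_i,\hat P_i-P_i\rangle-\tfrac12D(\hat P_i,P_i)\Big).\tag{10}$$

By the theorem of Dilworth (1950), the indices split into $w$ chains. Both $\hat{\mathbf P}$ and $\mathbf P$ increase along each of them. By (6), Steps 2 and 3, and Lemma B.2, a chain of length $t$ contributes at most $Ct\varepsilon(t)+Ct^{1/3}\le Ct\varepsilon(t)$ to the expectation of the right-hand side of (10). The function $t\varepsilon(t)$ is concave, so the total is at most $Cn\varepsilon(n/w)$.

For the first case of (3), integrate the first term of the minimum. For the second, split the integral at $h=1/t$. For the third, split it at $h=t^{-1/(2\alpha-\beta)}$, where the first two terms agree. ∎

*Proof of Proposition 2.5.* For $p,q\in[0,1]$ we have $(q-p)^2\le|q^2-p^2|\le p+q$. By (6), (8) and Step 3, every increasing sequence $Q_1,\dots,Q_J$ satisfies
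$$\sum_{j<J}D(Q_j,Q_{j+1})\le C+C\int_0^1\min\{h^{-1},J\}\,dh\le C\log(eJ).\tag{11}$$

Let $n\ge2$, generate the covariates from uniform variables by the quantile transform, and sort them. Group the $n-1$ inner spacings of the uniform variables into consecutive blocks of between $L$ and $2L$ spacings, where $L=\lceil\log n\rceil$. Let $\Delta$ be the largest block length. A binomial tail bound gives $\mathbb P(\Delta>u/n)\le ne^{-u/8}$ for $u\ge4L$, so $\mathbb E\Delta\le CL/n$.

Suppose that the uniform variable of $X$ falls in a given block, and that $i$ indexes the left endpoint of one of its spacings. Then
$$D(\hat P_X,P_X)\le3D(\hat P_i,P_i)+3\hat d+3d,$$
where $\hat d$ and $d$ are the suprema of $D$ over pairs of fitted laws and of true laws on the block. By (11), these suprema sum over the blocks to at most $C\log n$.

Now average over $i$, and apply Theorem 2.4 conditionally on the uniform variables of the training data. The probability of falling outside all blocks is $2/(n+1)$, so
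$$\mathbb E\,D(\hat P_X,P_X)\le C\,\mathbb E\Delta\,\Big(\frac{n\varepsilon(n)}L+\log n\Big)+\frac Cn\le C\varepsilon(n).\qquad∎$$

## Appendix C: Proofs for Section 3

### C.1 Types

Write $\Sigma y=y_1+\dots+y_k$, and let $A$ be a sufficiently large constant depending on $k$.

*Usual order.* Take $\Lambda_h=L_h=\Sigma y/h$ and $\Gamma_h=0$.

*Supermodular order.* A smooth function is supermodular if its mixed second derivatives are nonnegative. With $G(u)=\prod_j(1+e^{-u_j})^{-1}$, take
$$\Lambda_h=h^{-2}(\Sigma y)^2,\qquad\Gamma_h(y)=A\big(G(y/h)+G(-y/h)\big),\qquad L_h=0.\tag{12}$$
The mixed second derivatives of $\Gamma_h$ are nonnegative everywhere, and at least $h^{-2}$ for $|y|\le h$.

*Increasing convex supermodular order.* With $\rho(t)=\sqrt{1+t^2}$, take
$$\Lambda_h=\frac{k|y|^2+(\Sigma y)^2+\Sigma y}{h^2},\qquad\Gamma_h=A\Big(\sum_j\rho(y_j/h)+\rho(\Sigma y/h)\Big),\qquad L_h=\frac{(2A+1)\Sigma y}h.$$
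The Hessian of $\Gamma_h$ is positive semidefinite with nonnegative entries. For $|y|\le h$, its smallest eigenvalue is at least $kh^{-2}$ and its entries are at least $h^{-2}$. The Hessian of $\Lambda_h$ satisfies these bounds on all of $K$. The linear terms make the first derivatives in (i) and (ii) nonnegative.

*Concordance and orthant orders.* For a nonempty set $S$ of coordinates, let $\partial_S=\prod_{j\in S}\partial_j$. The identity
$$f(y)=f(0)+\sum_{S\ne\emptyset}\int_{[0,1]^S}\partial_Sf(t_S,0)\,\mathbf 1\{y_S\ge t_S\}\,dt_S$$
shows that a smooth $f$ with all $\partial_Sf\ge0$ is monotone for both orders. Hence $\Lambda_h=\prod_j(1+y_j/h)$ satisfies (i) with $\alpha=k$.

For the concordance order, take $\Gamma_h$ and $L_h$ from (12). The function $AG((\cdot-z)/h)+f$ has all $\partial_S$ nonnegative. The other summand is a product of nonnegative decreasing functions. This gives type $(k,0)$.

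For the upper orthant order with $k=2$, the identity shows that smooth increasing supermodular functions are monotone. The previous case then gives type $(2,1)$. For $k\ge3$, the choices $\Gamma_h=0$ and $L_h=\Lambda_h$ give type $(k,k)$. Splitting the integral at $h=t^{-1/k}$ gives $\varepsilon(t)\le Ct^{-1/k}$.

Theorem 2.4 now yields all the upper bounds on $\mathcal M_n$.

### C.2 Lower bounds

We use Assouad's method (Tsybakov, 2009). Fix a nonzero $\chi\in C_c^\infty(0,1)$ with $|\chi'|\le1$. For a cube $R\subseteq K$ with side $h$ and lower corner $r$, put
$$\psi_R(y)=\prod_j\chi'\big((y_j-r_j)/h\big),\qquad\sigma_R(dy)=h^{-k}\psi_R(y)\,dy.$$
The signed measure $\sigma_R$ has mass zero and total variation at most one. Its upper and lower orthant functions equal $\pm\prod_j\chi((t_j-r_j)/h)$. They are bounded by one and vanish outside the interior of $R$.

**Lemma C.1.** *Let $T\le n$. For $t=1,\dots,T$, suppose that the law $P_t^0$ dominates $\mu h^{-k}$ times Lebesgue measure on each of $N$ cubes of side $h$ with disjoint interiors. The cubes may depend on $t$. Let $0<\theta\le\mu/2$ and $n\theta^2/(T\mu)\le1/32$. If*
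$$P_t^\omega=P_t^0+\theta\sum_R\omega_{t,R}\,\sigma_R$$
*increases in $t$ for all signs $\omega_{t,R}=\pm1$, then $\mathcal M_n\ge chN\theta^2$.*

*Proof.* Let $f=\sum_Rb_R\psi_R$, and let $\widehat f$ be its Fourier transform. By the Cauchy–Schwarz inequality, Plancherel's theorem and the disjointness of the supports,
$$\int|\widehat f|^2|u|^{k+1}du\le\Big(\int|\widehat f|^2du\int|\widehat f|^2|u|^{2k+2}du\Big)^{1/2}\le Ch^{-1}\sum_Rb_R^2.$$
By (1), it follows that $((P-Q)f)^2\le Ch^{-1}D(P,Q)\sum_Rb_R^2$. Taking $b_R=(P-Q)\psi_R$ gives
$$D(P,Q)\ge ch\sum_R\big((P-Q)\psi_R\big)^2.\tag{13}$$

Split the indices into $T$ consecutive blocks of size at most $2n/T$. Use $P_t^\omega$ on block $t$, with independent uniform signs. Flipping $\omega_{t,R}$ changes $P_t^\omega\psi_R$ by a fixed positive multiple of $\theta$. The chi-square divergence between the two versions is at most $8\theta^2/\mu$ for each observation in the block. So the Kullback–Leibler divergence between the two laws of the data is at most $1/2$, and by Pinsker's inequality their total variation distance is at most $1/2$.

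Every estimator of $P_t^\omega\psi_R$ thus has Bayes risk at least $c\theta^2$. Summing over $R$ in (13) proves the claim. ∎

Using independent signs on different chains gives the extension to $w$ incomparable chains. In the first three applications below,
$$P_t^0=\tfrac12\,\mathrm{Unif}(K)+\tfrac12\big((1-t/T)Q_0+(t/T)Q_1\big).$$

*Usual order.* Take $h=N=1$, $\mu=1/2$, $T=\lceil n^{1/3}\rceil$ and $\theta=1/(8T)$. Let $Q_0=\delta_{\mathbf 0}$ and $Q_1=\delta_{\mathbf 1}$. For increasing $f$ we have $|\sigma_Kf|\le(Q_1-Q_0)f$, so $P_t^\omega$ increases. Hence $\mathcal M_n\ge cn^{-2/3}$.

*Supermodular order.* Keep these parameters. Under $Q_0$ let the first two coordinates be uniform on $\{(0,1),(1,0)\}$, and under $Q_1$ uniform on $\{(0,0),(1,1)\}$. Let the other coordinates be independent and uniform. For smooth supermodular $f$, integration by parts gives
$$|\sigma_Kf|\le\int_K\partial_1\partial_2f\,dy=2(Q_1-Q_0)f.$$
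Approximation by Bernstein polynomials extends the resulting inequality to continuous supermodular $f$. Thus $P_t^\omega$ increases, and $\mathcal M_n\ge cn^{-2/3}$. This bound passes to the weaker orders in Theorems 3.2 and 3.3.

*Concordance order.* Let $m=\lceil n^{1/(2k)}\rceil$, and tile $K$ by $N=m^k$ cubes of side $h=1/m$. Take $T=N$, $\mu=1/(2N)$ and $\theta=1/(16N)$. Let $Q_0$ be uniform on $\{0,1\}^k$, and let $Q_1=(\delta_{\mathbf 0}+\delta_{\mathbf 1})/2$.

No orthant probability of $P_t^0$ decreases in $t$. At interior points of $K$, both orthant probabilities increase by at least $1/(8T)=2\theta$ per step. So $P_t^\omega$ increases, and
$$\mathcal M_n\ge cm^{-k-1}\ge cn^{-(k+1)/(2k)}.$$

*Upper orthant order.* Here the mass is concentrated on a moving slab. Let $m=\lceil(4n)^{1/(2k-1)}\rceil$, $h=1/m$ and $N=m^{k-1}$. Put
$$S_j=[(j-1)h,jh]\times[0,1]^{k-1},\qquad e_j=(jh,1,\dots,1).$$
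Order the $T=mN$ pairs $(j,s)$, $1\le j\le m$, $1\le s\le N$, lexicographically, and set
$$P^0_{j,s}=\tfrac12\,\mathrm{Unif}(S_j)+\tfrac12\Big(\frac{N+1-s}{N+1}\,\delta_{e_{j-1}}+\frac s{N+1}\,\delta_{e_j}\Big).$$
Use the $N$ cubes that tile $S_j$, with $\mu=1/(2N)$ and $\theta=1/(4(N+1))$.

The unperturbed sequence increases in the usual order. Each step raises the upper orthant probability by at least $2\theta$ on the interior of the current slab, and on the interiors of both slabs when $j$ changes. The perturbed sequence therefore increases in the upper orthant order. Finally,
$$\frac{n\theta^2}{T\mu}\le\frac n{8m^{2k-1}}\le\frac1{32},$$
and Lemma C.1 gives $\mathcal M_n\ge cm^{-k}\ge cn^{-k/(2k-1)}$.

This completes the proofs of Theorems 3.2 and 3.3. ∎

### C.3 Parts i) and ii) of Theorem 3.1

Let $g$ be a standard Gaussian vector. The identity $|y|=\sqrt{\pi/2}\,\mathbb E|g\cdot y|$ gives
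$$D(P,Q)=\sqrt{\pi/2}\;\mathbb E_g\int\big((P-Q)\{g\cdot y\le t\}\big)^2dt.\tag{14}$$
If $P$ is smaller than $Q$ in the usual order, there are $Y\sim P$ and $Z\sim Q$ with $Y\le Z$ (Strassen, 1965). Consequently,
$$\int\big|(P-Q)\{g\cdot y\le t\}\big|\,dt\le\sum_j|g_j|\,(\mathbb EZ_j-\mathbb EY_j).\tag{15}$$

*Part i).* Consider a chain of length $\ell$. For each $(g,t)$, apply Lemma B.1 with $\lambda=\ell^{1/3}$, $\bar\sigma=1$ and
$$\xi_i=(\delta_{Y_i}-P_i)\{g\cdot y\le t\},\qquad a_i=(\hat P_i-P_i)\{g\cdot y\le t\}.$$
Only an interval of $t$ of length $\|g\|_1$ matters, and $\int\|a\|_V\,dt\le3\|g\|_1$ by (15). Since $\mathbb E\|g\|_1\le k$, the chain contributes at most $Ck\ell^{1/3}$ to the expectation of the right-hand side of (10). Summing over the $w$ chains and using concavity proves i).

*Part ii).* Bisect the lattice repeatedly along all axes, until the boxes are singletons. At level $M=1,2,4,\dots$, with $M<2m$, there are at most $M$ intervals per axis, and each box $R$ has at most $C_dn/M^d$ points. Let $x_R$ be its least point, and put
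$$S_R=\sum_{x\in R}(\delta_{Y_x}-P_x),\qquad Z_R=\Big(\mathbb E_g\sup_t\big|S_R\{g\cdot y\le t\}\big|^2\Big)^{1/2}.$$
For each $g$, Theorem 4.6 of Mösching and Dümbgen (2020) gives
$$\mathbb P\Big(\sup_t\big|S_R\{g\cdot y\le t\}\big|\ge u\sqrt{\#R}\Big)\le2^{5/2}e\,\exp(-2u^2).$$
By Jensen's inequality, $\mathbb E\exp(Z_R^2/\#R)$ is bounded by an absolute constant. So $\mathbb E\max_RZ_R\le C_d(nM^{-d}\log n)^{1/2}$ at level $M$.

Let $R'$ denote the parent of $R$. Telescoping gives
$$\sum_x\langle\delta_{Y_x}-P_x,\hat P_x-\delta_{\mathbf 0}\rangle=\sum_R\langle S_R,\hat P_{x_R}-\hat P_{x_{R'}}\rangle,\tag{16}$$
where $\hat P_{x_{R'}}$ is read as $\delta_{\mathbf 0}$ for the root. By (14) and (15), each term is at most $\sqrt{\pi/2}\,Z_R\,(\kappa(x_R)-\kappa(x_{R'}))$, where $\kappa(x)=\hat P_x(\Sigma y)$.

The function $\kappa$ is increasing, with values in $[0,k]$. The parent boxes can be covered by at most $dM^{d-1}$ diagonals, along each of which they are totally ordered. The increments of $\kappa$ at level $M$ therefore sum to at most $C_dkM^{d-1}$.

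The left-hand side of (16) differs from the right-hand side of (9) by a term of mean zero. Hence
$$n\,\mathcal R(\hat{\mathbf P},\mathbf P)\le C_dk\sqrt{n\log n}\sum_MM^{d/2-1}\le C_dk\,n^{1-1/d}(\log n)^{3/2}.$$

For the lower bound, some level set of the coordinate sum is an antichain with at least $n^{1-1/d}/d$ points. Use $\delta_{\mathbf 0}$ below this level and $\delta_{\mathbf 1}$ above it. At each of its points, choose independently between the mixtures of $\delta_{\mathbf 0}$ and $\delta_{\mathbf 1}$ with weights $(1/3,2/3)$ and $(2/3,1/3)$. Only one observation is informative about each choice, so each of these points has Bayes risk at least an absolute constant. ∎
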